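# Balanced Local Alignment Characterizes What Equivariant Lipschitz Learners Can Learn from a Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained representation is often judged by whether nearby examples share labels. We ask whether such a measurement can determine how well a task can be learned. We show that it can, once pairs are reweighted so that every example takes part equally often. Our setting is unit-norm features, squared (Brier) loss, and rotation-equivariant learners that output Lipschitz classifiers. Up to explicit error terms, the *balanced* misalignment is a lower bound on the loss of every such learner, and one neighbor rule attains it. The bounds hold for every distribution and involve neither the dimension nor the number of classes. For any family of problems, they identify exactly the best worst-case loss reachable with bounded sample size and Lipschitz constant. The rule can need exponentially more labels than the best learner, and no single rule avoids this. The measurement also gives a training objective. Over a finite class of representations, two labels per pre-training task, with enough unlabeled data and enough tasks, suffice to select a representation that is near-optimal up to the same increase in downstream labels. One label per task does not suffice, and without unlabeled data no fixed number does.

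## 1 Introduction

Much of applied learning consists of fitting a small classifier on frozen features. One would like a simple measurement of the feature space that says how well this can work. Anonymous (n.d.) proposed two: *local alignment*, the probability that two nearby examples share a label, and *congregation*, the probability that two examples are nearby. They related these to downstream loss, and left open both the treatment of more powerful classifiers and the use of the measurements for training.

A characterization has to work in both directions. A good score should mean that the task can be learned, and a bad score that no reasonable learner can learn it. For a measurement based on neighbors, the second direction looks unlikely. In high dimension, an example's neighbors can have the wrong label even when a hyperplane separates the classes widely.

We show that one label-free correction removes this obstacle. Weight pairs by a Gaussian kernel of bandwidth $\sigma$, and rescale the kernel to be doubly stochastic. This gives a **balanced alignment** $q_a(\sigma)$ and a **balanced congregation** $q_c(\sigma)\ge e^{-1/\sigma^2}$. Let $L(m,W)$ be the least squared loss of a rotation-equivariant learner that sees $m$ labeled examples and outputs a $W$-Lipschitz classifier. For every distribution of unit-norm features and labels, Theorems 2 and 3 give

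$$\sqrt{L(m,W)}\ \ge\ \sqrt{1-q_a(\sigma)}-W\sqrt{3m\sigma^2+2\sigma},$$

$$\sqrt{L(n,\sigma^{-2})}\ \le\ \sqrt{1-q_a(\sigma)}+\frac{4}{\sqrt{n\,q_c(\sigma)}}.$$

The same quantity appears in both bounds, with constant one. It depends on the labels only through pairs. As a result, pairwise supervision is enough to choose a representation, even when the competing learner uses many labels jointly (Theorem 5).

## 2 Related work

**Measuring representations:** Transferability scores rank representations without fine-tuning (Bao et al., 2019; Nguyen et al., 2020). Geometric analyses predict the error of particular classifiers, such as class means and linear probes (Galanti et al., 2022; Sorscher et al., 2022; Luthra et al., 2026). Our lower bound covers all equivariant Lipschitz learners at once.

The closest work is Anonymous (n.d.). Their lower bound, $\frac12(1-p_a)p_c$ in terms of alignment $p_a$ and congregation $p_c$, vanishes with the congregation. Their bound $(1-p_ap_c)^m$ on the chance that test loss exceeds the largest training loss does not hold as stated. Take two labeled points of masses $1-1/m$ and $1/m$, with losses 0 and 1. The event has probability about $1/(em)$, while the bound is at most $(2/m)^m$.

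**Neighbor rules:** Under regularity conditions, the limiting nearest-neighbor error equals the least possible Brier loss (Cover & Hart, 1967). Finite-sample versions depend on the ambient or doubling dimension (Gottlieb et al., 2014), including those for pre-trained features (Rimanic et al., 2020). In infinite dimension, nearest neighbors can be inconsistent (Cérou & Guyader, 2006), although other rules are consistent (Hanneke et al., 2021). Hubs are a known cause of failure (Radovanović et al., 2010), and doubly stochastic scaling is known to remove heteroskedastic noise (Landa et al., 2021).

**Sources of our tools:** The scaling is due to Sinkhorn (1964). The midpoint in Claim 2 is that of the Schrödinger bridge (Léonard, 2014). Rigollet & Stromme (2022) prove dimension-free $1/n$ rates for entropic couplings by comparing empirical and population potentials. Claim 3 follows that idea and obtains the explicit constant $1/q_c$. The fact that equivariant learners cannot tell apart directions outside the span of their sample goes back to Ng (2004) and Warmuth & Vishwanathan (2005). Chandrasekaran et al. (2024) use Gaussian input noise as a benchmark, and Arriaga & Vempala (2006) obtain dimension-free learning of robust concepts by random projection.

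**Few labels per task:** Two examples per task identify a shared subspace in isotropic linear regression (Kong et al., 2020). For realizable halfspaces over an $f$-dimensional linear representation, $f+2$ examples per task suffice without distributional assumptions (Aliakbarpour et al., 2024). We use two labels in any dimension, with nonlinear classifiers and arbitrary label noise. In exchange, we need unlabeled data and more labels downstream.

## 3 Problem setup

A *task* is a distribution over inputs and labels in $\{1,\dots,k\}$. A *representation* $\phi$ maps inputs to unit vectors in $\mathbb R^f$. Together they define a *problem*, the law $\mathcal D$ of the feature vector and label $(X,Y)$. We write $\mu$ for the law of $X$, and $G$ for a standard Gaussian vector independent of the data.

A classifier $h$ maps $\mathbb R^f$ to probability vectors in $\mathbb R^k$. Its loss is
$$L(h)=\mathbb E\|h(X)-e_Y\|^2,$$
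where $e_y$ is the $y$-th basis vector. Predicting the most probable label has error at most $2L(h)$. For two equally likely classes, chance level is $L=1/2$. We write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$.

An **$(m,W)$-learner** $A$ maps a sample $S$ of $m$ labeled feature vectors to a possibly random $W$-Lipschitz classifier. It must be *equivariant*: for every orthogonal matrix $O$, sample $S$ and point $x$, the predictions $A(OS)(Ox)$ and $A(S)(x)$ have the same law. Define
$$L(m,W)=\inf_A\ \mathbb E\,L(A(S)),\qquad S\sim\mathcal D^m .$$

Linear probes with Euclidean regularization, radial kernel machines and prototype classifiers are equivariant. So are fully connected networks trained by gradient descent from an isotropic Gaussian initialization. The infimum also includes learners designed for $\mathcal D$, since equivariance withholds only its orientation.

## 4 Two balanced properties of feature representations

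We first explain why a correction is needed. The original alignment and congregation are determined by the labels of two random examples and the distance between them. No statistic of this kind can work, even with more examples.

**Theorem 1.** *For every integer $r\ge2$ and every $\epsilon>0$, there are representations $\phi_1,\phi_2$ and a distribution over binary tasks with these properties.*

1. *On every task, the least loss of any classifier is at most $\epsilon$ with $\phi_1$ and at least $1/2-\epsilon$ with $\phi_2$.*
2. *On every task, the labels and pairwise distances of $r$ independent examples have the same joint law under $\phi_1$ and $\phi_2$.*
3. *A second distribution over tasks satisfies property 1 with the roles exchanged, yet $r$ labeled inputs from a random task have the same law under both distributions.*

The proof is in Appendix A.1. It uses a small part of the data that supplies a large share of the close pairs.

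Normalizing the weights of each query, as in neighborhood component analysis (Goldberger et al., 2004), is also insufficient. Take two equally likely classes and orthonormal vectors $v,e_1,\dots,e_J$. Put one class at $v$ and spread the other uniformly over the points $v/2+(\sqrt3/2)e_i$. The classes are separated with margin $1/4$. Yet each point of the second class is closer to $v$ than to its classmates. At any fixed bandwidth and for large $J$, most of its weight goes to the wrong class.

We therefore normalize both ends of a pair. Let $K(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. There is a unique positive continuous function $a$ such that
$$s(x,x')=a(x)a(x')K(x,x')\qquad\text{satisfies}\qquad\int s(x,x')\,d\mu(x')=1\ \text{ for all }x. \tag{1}$$
Indeed, entropic transport between compactly supported measures has bounded dual potentials, unique up to a constant shift (Rigollet & Stromme, 2022, Theorem 1). When both measures are $\mu$, symmetry lets us take the two potentials equal, and (1) extends $a$ to all $x$. The function $a$ does not depend on the labels.

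**Definition 1.** *A **balanced pair** $((X,Y),(X',Y'))$ has density $s(X,X')$ with respect to $\mathcal D\otimes\mathcal D$. The **balanced alignment** is $q_a(\sigma)=P(Y=Y')$ for such a pair.*

By (1), each member of a balanced pair has law $\mathcal D$.

**Definition 2.** *The **balanced congregation** is $q_c(\sigma)=1/\mathbb E[a(X)^2]$.*

If $a$ is constant on the support, then $q_c=\iint K\,d\mu\,d\mu$, a smoothed probability that two examples are close.

Since $K$ is positive definite, we can write $s(x,x')=\langle\psi_x,\psi_{x'}\rangle$ in a Hilbert space.

**Claim 1.** *For every vector $v$ in this space, $\mathbb E\langle\psi_X,v\rangle^2\le\|v\|^2$. Moreover,*
$$1\le\iint s^2\,d\mu\,d\mu\le 1/q_c(\sigma)\le e^{1/\sigma^2}. \tag{2}$$

*Proof.* Put $F(x)=\langle\psi_x,v\rangle$. By Cauchy–Schwarz and (1),
$$\|\mathbb E[F(X)\psi_X]\|^2=\iint s(x,x')F(x)F(x')\,d\mu\,d\mu\le\mathbb EF^2.$$
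Hence $\mathbb EF^2=\langle v,\mathbb E[F(X)\psi_X]\rangle\le\|v\|(\mathbb EF^2)^{1/2}$, which is the first assertion. Taking $v=\psi_{x'}$ and integrating gives the middle inequality in (2). The left one holds because $s$ has mean 1.

For the right one, let $N=\mathbb Ea(X)^2$ and let $\rho=a^2\mu/N$, a probability measure. By (1), symmetry and the inequality of means,
$$N=\iint\frac{a(x)^3a(x')+a(x)a(x')^3}{2}K\,d\mu\,d\mu\ \ge\ N^2\iint K\,d\rho\,d\rho. \tag{3}$$
Two independent draws from $\rho$ have mean squared distance at most 2. By Jensen's inequality the last integral is at least $e^{-1/\sigma^2}$. □

The exponential bound is only a worst case. If $J$ balls of radius $\sigma$ cover the support, (3) gives $1/q_c\le e^2J$.

## 5 How low can a learner's loss be?

Our argument has two steps. First, a balanced neighbor says at least as much about the label as a noisy copy of the feature vector does. Second, an equivariant Lipschitz learner can be made to tolerate such noise, although the noise has norm about $\sigma\sqrt f$.

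Let $R_\sigma$ be the least probability of error in predicting $Y$ from $X+\sigma G$. Let
$$h_\sigma(x)=\int s(x,x')\,e_{y'}\,d\mathcal D(x',y')$$
be the average label of a balanced neighbor of $x$.

**Claim 2.** *For every measurable $g$,*
$$L(h_\sigma)\ \le\ 1-q_a(\sigma)\ \le\ \mathbb E\|g(X+\sigma G)-e_Y\|^2. \tag{4}$$
*Also, $q_a(\sigma)\ge(1-R_\sigma)^2$.*

*Proof.* Draw a balanced pair and set $Z=(X+X'+\sigma G)/2$. Given the pair, $Z$ has density proportional to $\exp(-2\|z-\frac{x+x'}2\|^2/\sigma^2)$. By the parallelogram law,
$$\tfrac12\|x-x'\|^2+2\big\|z-\tfrac{x+x'}2\big\|^2=\|z-x\|^2+\|z-x'\|^2 .$$
So the joint density of the pair and $Z$, with respect to $\mathcal D\otimes\mathcal D\otimes dz$, is proportional to
$$a(x)e^{-\|z-x\|^2/\sigma^2}\cdot a(x')e^{-\|z-x'\|^2/\sigma^2}.$$
Thus, given $Z$, the two examples are independent and identically distributed. With $\eta(Z)=\mathbb E[e_Y\mid Z]$, this gives $q_a=\mathbb E\|\eta(Z)\|^2$, and therefore
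$$\mathbb E\|\eta(Z)-e_Y\|^2=1-q_a. \tag{5}$$

Now observe that
$$X+\sigma G=2Z-X'.$$
The noisy feature vector is a function of $(Z,X')$. By conditional independence, $\mathbb E[e_Y\mid Z,X']=\eta(Z)$. No function of $(Z,X')$ can then have loss below (5), which proves the right side of (4). For the same reason,
$$1-R_\sigma\le\mathbb E\max_y\eta_y(Z)\le\sqrt{q_a}.$$

Finally, conditional independence gives $h_\sigma(X)=\mathbb E[e_{Y'}\mid X,Y]=\mathbb E[\eta(Z)\mid X,Y]$. Jensen's inequality and (5) prove the left side of (4). □

**Theorem 2.** *For every problem, every $m\ge1$ and all $W,\sigma>0$,*
$$\sqrt{L(m,W)}\ \ge\ \sqrt{1-q_a(\sigma)}-W\sqrt{3m\sigma^2+2\sigma}. \tag{6}$$
*Two kinds of classifier admit a smaller error term, however they are trained.*

(a) *If $\|h(x)-h(x')\|\le W\max_{i\le m}|\langle v_i,x-x'\rangle|$ for some vectors $v_i$ of norm at most 1, then $\sqrt{L(h)}\ge\sqrt{1-q_a(\sigma)}-2W\sigma\sqrt{\log(2m)}$.*

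(b) *If $\|h(x)-h(x')\|\le\|M(x-x')\|$ for some matrix with $\|M\|_F\le W$, then $\sqrt{L(h)}\ge\sqrt{1-q_a(\sigma)}-W\sigma$.*

*Proof.* Let $h=A(S)$ for an $(m,W)$-learner $A$. Let $(X,Y)$ be a fresh example and $U=X+\sigma G$. Let $P$ project onto the span of the training features, which has dimension $r\le m$.

Suppose first that $r<f$. Choose a unit vector $e$ orthogonal to the span, depending only on $S$. Put
$$t=\sqrt{1-\|PX\|^2},\qquad X^*=PX+te.$$
Some orthogonal map fixes every training feature and sends $X$ to $X^*$. By equivariance, $h(X^*)$ and $h(X)$ have the same law given $(S,X,Y)$. In particular, they have the same expected loss.

We can estimate $X^*$ from $U$. Put
$$\hat t=\big(1+r\sigma^2-\|PU\|^2\big)_+^{1/2},\qquad \tilde X=PU+\hat te.$$
Then
$$(\hat t-t)^2\le|\hat t^2-t^2|\le\big|2\sigma\langle PX,G\rangle+\sigma^2(\|PG\|^2-r)\big|.$$
The right side has conditional mean at most $2\sigma+\sigma^2\sqrt{2r}$. Hence, given $S$,
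$$\mathbb E\|\tilde X-X^*\|^2\le r\sigma^2+2\sigma+\sigma^2\sqrt{2r}\le3m\sigma^2+2\sigma.$$
If $r=f$, the same bound holds with $X^*=X$ and $\tilde X=U$.

Given $(S,h)$, the prediction $h(\tilde X)$ is a fixed function of $U$. Claim 2 and the triangle inequality give
$$\sqrt{1-q_a}\le\|h(\tilde X)-e_Y\|_{L^2}\le\sqrt{\mathbb EL(h)}+W\|\tilde X-X^*\|_{L^2},$$
which proves (6).

For (a) and (b), apply Claim 2 with $g=h$. It remains to bound $\|h(U)-h(X)\|_{L^2}$. For (b), use $\mathbb E\|MG\|^2=\|M\|_F^2$. For (a), Jensen's inequality gives
$$\mathbb E\max_i\langle v_i,G\rangle^2\le4\log\sum_i\mathbb Ee^{\langle v_i,G\rangle^2/4}\le4\log(2m).\qquad\square$$

Case (a) includes softmax attention over $m$ labeled examples at temperature $1/W$. Case (b) includes linear probes and networks with a Frobenius-bounded first layer followed by a 1-Lipschitz map.

## 6 How many labels does it take to reach this loss?

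Given $n$ examples, solve (1) for their empirical distribution. That is, find $\hat a_1,\dots,\hat a_n>0$ such that
$$\hat\pi_{ij}=\hat a_i\hat a_jK(X_i,X_j)/n^2$$
has all row sums equal to $1/n$. Define the **balanced neighbor rule** and the empirical misalignment by
$$\hat h(x)=\frac{\sum_j\hat a_jK(x,X_j)\,e_{Y_j}}{\sum_j\hat a_jK(x,X_j)},\qquad \hat E=\sum_{i,j}\hat\pi_{ij}\,\mathbb I[Y_i\ne Y_j].$$

We first show that the empirical scaling is close to the true one. Write
$$N=1/q_c(\sigma),\qquad b_j=\frac{\hat a_j}{a(X_j)},\qquad \tilde\pi_{ij}=\frac{s(X_i,X_j)}{n^2},\qquad F(x)=\frac1n\sum_jb_js(x,X_j).$$

**Claim 3.** *Define nonnegative $H_0,H_1,H_2$ by*
$$H_0^2=\sum_{i,j}\big(\sqrt{\hat\pi_{ij}}-\sqrt{\tilde\pi_{ij}}\big)^2,\quad H_1^2=\frac1n\sum_j\big(\sqrt{b_j}-1\big)^2,\quad H_2^2=\int\big(\sqrt F-1\big)^2d\mu.$$
*Then $\mathbb EH_0^2\le N/n$ and $\mathbb E(H_1+H_2)^2\le3N/(2n)$.*

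*Proof.* For $p,q>0$, the inequality $\log u\le u-1$ at $u=\sqrt{q/p}$ gives
$$(\sqrt p-\sqrt q)^2\le p\log(p/q)-p+q. \tag{7}$$
Let $\Delta=-\frac1n\sum_j\log b_j$. The matrix $\hat\pi_{ij}=b_ib_j\tilde\pi_{ij}$ has row and column sums $1/n$. Summing (7) over its entries therefore gives
$$H_0^2+2\Delta\le\sum_{i,j}\tilde\pi_{ij}-1. \tag{8}$$
The mean of $s(X_i,X_j)$ is 1 for $i\ne j$ and $N$ for $i=j$. So the right side of (8) has mean $(N-1)/n$.

Next let $v=\frac1n\sum_jb_j\psi_{X_j}$ and $\bar\psi=\mathbb E\psi_X$. By (1), $\langle\psi_x,\bar\psi\rangle=1$ for all $x$, so $\|\bar\psi\|=1$. Also $\|v\|^2=\sum_{i,j}\hat\pi_{ij}=1$. Hence
$$t:=1-\frac1n\sum_jb_j=1-\langle v,\bar\psi\rangle=\tfrac12\|v-\bar\psi\|^2\ge0.$$
Applying (7) with $p=1$ and $q=b_j$ gives $H_1^2\le\Delta-t$. In particular $\Delta\ge0$, so (8) yields $\mathbb EH_0^2\le N/n$ and $\mathbb E\Delta\le N/(2n)$.

Since $F(x)-1=\langle\psi_x,v-\bar\psi\rangle$, Claim 1 gives $H_2^2\le\int(F-1)^2d\mu\le2t$. By Cauchy–Schwarz,
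$$(H_1+H_2)^2\le\big(\sqrt{\Delta-t}+\sqrt{2t}\big)^2\le3\Delta.\qquad\square$$

**Theorem 3.** *The balanced neighbor rule is an $(n,\sigma^{-2})$-learner. For every problem, every $\sigma>0$ and every $n\ge1$,*
$$\sqrt{\mathbb EL(\hat h)}\le\sqrt{1-q_a(\sigma)}+\frac4{\sqrt{nq_c(\sigma)}},\qquad\big\|\hat E-(1-q_a(\sigma))\big\|_{L^2}\le\frac4{\sqrt{nq_c(\sigma)}}.$$

*Proof.* The rule uses only distances, so it is equivariant. Its weights are proportional to $\hat a_je^{\langle x,X_j\rangle/\sigma^2}$. Its derivative along a unit vector $u$ is $\sigma^{-2}$ times the weighted covariance of $e_{Y_j}$ and $\langle u,X_j\rangle$. This covariance has norm at most 1, which gives the Lipschitz constant.

Both bounds are trivial for $n=1$, so let $n\ge2$. For $p,p^*\in[0,1]$ and $q\ge0$,
$$|p-p^*|\le2|\sqrt p-\sqrt q|+|q-p^*|. \tag{9}$$
This is clear for $q\le1$, and replacing $q$ by $\min(q,1)$ cannot increase the right side.

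Put $w_j(x)=s(x,X_j)/n$, and define
$$\tilde h=\sum_jw_je_{Y_j},\qquad h^b=\sum_jb_jw_je_{Y_j}=F\hat h.$$
The vector $\tilde h(x)$ is an average of independent terms with mean $h_\sigma(x)$. By (2), $\|\tilde h(X)-h_\sigma(X)\|_{L^2}^2\le N/n$.

Taking square roots coordinatewise, we have
$$\big\|\sqrt{\hat h}-\sqrt{h^b}\big\|=|1-\sqrt F|,\qquad\big\|\sqrt{h^b}-\sqrt{\tilde h}\big\|^2\le\sum_jw_j\big(\sqrt{b_j}-1\big)^2.$$
The second statement is the reverse triangle inequality, applied within each class. Since $\int w_j\,d\mu=1/n$, the distance between $\sqrt{\hat h}$ and $\sqrt{\tilde h}$ in $L^2(\mu)$ is at most $H_1+H_2$. Apply (9) to each coordinate and use Claim 3:
$$\|\hat h(X)-h_\sigma(X)\|_{L^2}\le(\sqrt6+1)\sqrt{N/n}\le4\sqrt{N/n}.$$
The first bound now follows from the left side of (4).

For the second, let $\tilde E=\sum_{i,j}\tilde\pi_{ij}\mathbb I[Y_i\ne Y_j]$. This is $(n-1)/n$ times a U-statistic of order two with mean $1-q_a$. The variance of such a statistic is at most $2/n$ times the second moment of its kernel. By (2),
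$$\mathbb E(\tilde E-(1-q_a))^2\le2N/n+1/n^2\le3N/n.$$
Also $|\sqrt{\hat E}-\sqrt{\tilde E}|\le H_0$. So (9) and Claim 3 give the bound $(2+\sqrt3)\sqrt{N/n}\le4\sqrt{N/n}$. □

## 7 Implications

**An exact characterization:** A single problem can always be learned given enough labels. Few-shot learning asks for a budget that works across problems, however large their dimension.

**Corollary 1.** *For any nonempty family $\mathcal F$ of problems, of arbitrary dimensions and numbers of classes,*
$$\inf_{m,W}\ \sup_{\mathcal D\in\mathcal F}L_{\mathcal D}(m,W)\ =\ \lim_{\sigma\to0}\ \sup_{\mathcal D\in\mathcal F}\big(1-q_a^{\mathcal D}(\sigma)\big).$$
*The worst-case expected loss of the balanced neighbor rule with $\sigma^2=2/\log n$ converges to this value.*

*Proof.* Call the left side $L^*$ and the supremum on the right $M(\sigma)$. Letting $\sigma\to0$ in (6), for each fixed $m$ and $W$, gives $\limsup M(\sigma)\le L^*$. Letting $n\to\infty$ in Theorem 3 and using (2) gives $L^*\le M(\sigma)$ for every $\sigma$. The last assertion follows because the stated bandwidth has $nq_c\ge\sqrt n$. □

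**One rule competes with all learners:** Fix $\epsilon\in(0,1]$ and a row of Table 1. Use its bandwidth and set
$$n=\lceil16e^{1/\sigma^2}/\epsilon^2\rceil. \tag{10}$$
The error terms in Theorems 2 and 3 are then at most $\epsilon$. So on every problem, for every competitor in that row with expected loss $L$,
$$1-q_a(\sigma)\le L+2\epsilon,\qquad\mathbb EL(\hat h)\le1-q_a(\sigma)+3\epsilon. \tag{11}$$

| Competitor | $\sigma^{-2}$ | $n$, for fixed $W,\epsilon$ |
|---|---|---|
| Any $(m,W)$-learner | $6mW^2/\epsilon^2+16W^4/\epsilon^4$ | exponential in $m$ |
| Classifier in Theorem 2(a) | $4W^2\log(2m)/\epsilon^2$ | polynomial in $m$ |
| Classifier in Theorem 2(b) | $W^2/\epsilon^2$ | constant |

Table 1: Bandwidths and label budgets that suffice to match a competitor.

**Comparison with the original lower bound:** Anonymous (n.d.) use labels $\pm1$ and the margin loss $l(z,y)=\min(1,(1-yz)_+)$. It is 1-Lipschitz and bounds the zero-one loss. So for $\|w\|\le W$, Claim 2 gives
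$$\mathbb E\,l(\langle w,X\rangle,Y)\ \ge\ R_\sigma-W\sigma\ \ge\ \tfrac12\big(1-q_a(\sigma)\big)-W\sigma .$$
For linear probes, balancing thus replaces their congregation factor by a small additive term. Alignment governs the attainable loss, and congregation governs the number of labels our rule needs.

**The bounds have little slack:** The following is proved in Appendix A.2.

**Theorem 4.**

(a) *For every $c\in(0,1)$ and $\epsilon>0$, some binary problem and bandwidth have $R_{c\sigma}\le\epsilon$ and $q_a(\sigma)\le1/2+\epsilon$.*

(b) *For every $\sigma$ and even $J\ge2$, some binary problem has $1-q_a(\sigma)\le Je^{-1/\sigma^2}$ and $q_c(\sigma)\ge1/J$, while $L(m,W)\ge1/2-m/J$ for all $m,W$.*

(c) *Let $m$ be large and $\gamma=e^{-m/40}$. There is a finite family of binary problems, each with $L(m,\sqrt2)\le\gamma$, on which any single algorithm with at most $1/\gamma$ labels has average loss at least $(1-\gamma)/2$. The average of $1-q_a(\sigma)$ is also at least $(1-\gamma)/2$ whenever $\sigma^2\ge40/m$.*

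By (a), the noise level in Claim 2 cannot be lowered by any constant factor. By (b), the exponent in (10) is the right one. By (c), both the bandwidth of order $m^{-1/2}$ and the exponential budget in the first row of Table 1 are necessary.

## 8 Applications to pre-training

### 8.1 A training objective with two labels per task

Let $\mathcal T$ be a distribution over tasks, whose input distributions may differ. Let $\Phi$ be a finite class of representations, such as the networks of one architecture at a fixed precision.

Draw $T$ independent tasks and $n$ independent inputs from each. Label only the first two inputs of each task. For $\phi\in\Phi$, compute the matrix $\hat\pi^{\phi,t}$ of task $t$, which needs no labels. Let $\hat\phi$ minimize
$$\mathcal J(\phi)=\frac{n(n-1)}T\sum_{t=1}^T\hat\pi^{\phi,t}_{12}\ \mathbb I[Y^t_1\ne Y^t_2].$$

**Theorem 5.** *Fix $\epsilon,\delta\in(0,1)$ and a row of Table 1. Take $\sigma$ from that row, $n$ from (10), and $T\ge2n\epsilon^{-1}\log(2|\Phi|/\delta)$. Let $\bar L$ be the infimum of the average loss over $\mathcal T$, over all $\phi\in\Phi$ and all competitors from that row, chosen separately for each task. With probability at least $1-\delta$, the balanced neighbor rule on $\hat\phi$, given $n$ labels of a new task from $\mathcal T$, has expected loss at most $\bar L+9\epsilon$.*

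*Proof.* Fix $\phi$. Then $\mathcal J(\phi)$ averages $T$ independent copies of
$$\xi=n(n-1)\hat\pi_{12}\mathbb I[Y_1\ne Y_2]\in[0,n].$$
By exchangeability, $\mathbb E\xi=\mathbb E\hat E$, where $\hat E$ is defined using all labels, including the unobserved ones. Let $\bar E(\phi)$ be the average of $1-q_a(\sigma)$ over tasks. Theorem 3 gives $|\mathbb E\xi-\bar E(\phi)|\le\epsilon$.

Exchangeability and (2), applied to the empirical distribution, also give
$$\mathbb E\xi^2\le\mathbb E\Big[n^2\sum_{i,j}\hat\pi_{ij}^2\Big]\le e^{1/\sigma^2}.$$
Let $\Lambda=\log(2|\Phi|/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $\phi$ satisfies
$$|\mathcal J(\phi)-\mathbb E\mathcal J(\phi)|\le\sqrt{\frac{2e^{1/\sigma^2}\Lambda}T}+\frac{2n\Lambda}{3T}\le\frac\epsilon4+\frac\epsilon3\le\epsilon.$$
On this event, $\bar E(\hat\phi)\le\min_\phi\bar E(\phi)+4\epsilon$. Averaging (11) over tasks gives $\min_\phi\bar E(\phi)\le\bar L+2\epsilon$. It also bounds the loss of the rule by $\bar E(\hat\phi)+3\epsilon$. □

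**One label is too few.** Let the input be two independent uniform signs, and let $\phi_i$ read the $i$-th sign. Let the label be one fixed coordinate times a random sign drawn once per task. A single label is independent of all the inputs, so it cannot reveal which coordinate matters.

**Unlabeled data are needed.** Suppose each task supplies only $r$ labeled examples. No algorithm can distinguish the two task distributions of Theorem 1, so on one of them it selects the bad representation with probability at least $1/2$. Under the good representation, all the tasks are rotations of one finite problem, whose points can be recovered from slightly noisy copies. By Claim 2 and Theorem 3, they satisfy $L(m,W)\le2\epsilon$ for a common $m$ and $W$. Thus no fixed $r$ works for all $m$ and $W$.

### 8.2 Which pre-training tasks transfer?

Suppose all tasks share one input distribution. For two inputs, let $d_{\mathcal T}$ be the probability that a random task from $\mathcal T$ labels them differently.

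**Corollary 2.** *Suppose $d_{\mathcal T'}\le C\,d_{\mathcal T}$ on all pairs of inputs. Let competitors from a row of Table 1 have average loss $\bar L$ on $\mathcal T$ with a representation $\phi$. Then the balanced neighbor rule on $\phi$, with the corresponding $\sigma$ and $n$, has average loss at most $C(\bar L+2\epsilon)+3\epsilon$ on $\mathcal T'$.*

*Proof.* The weights $s$ are the same for all tasks. So the average of $1-q_a$ over $\mathcal T$ is the integral of $s\,d_{\mathcal T}$ over independent pairs of inputs, and likewise for $\mathcal T'$. Apply (11). □

## 9 Limitations, conclusion and future work

For unit-norm features and squared loss, balanced alignment determines what equivariant Lipschitz learners can reach with a dimension-free label budget. It can also be optimized from pairwise supervision.

The characterization is exact for the limiting loss but not for the number of labels. Theorem 4 shows that some gap is inherent, and our worst-case budgets are far too large for practice. The general lower bound does not cover learners that favor a coordinate system or that fine-tune the representation. Theorem 5 is statistical and gives no efficient way to minimize its objective. We ran no experiments, so the size of $q_c$ for real representations at useful bandwidths remains to be measured.

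## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

Anonymous. A theoretically grounded characterization of feature representations. Manuscript under double-blind review, n.d.

R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.

Y. Bao, Y. Li, S.-L. Huang, L. Zhang, L. Zheng, A. Zamir, and L. Guibas. An information-theoretic approach to transferability in task transfer learning. *ICIP*, 2019.

F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 2006.

G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.

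T. Galanti, A. György, and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022.

J. Goldberger, S. Roweis, G. Hinton, and R. Salakhutdinov. Neighbourhood components analysis. *NeurIPS*, 2004.

L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 2014.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 2021.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

B. Landa, R. Coifman, and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science*, 2021.

C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems*, 2014.

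A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.

C. Nguyen, T. Hassner, M. Seeger, and C. Archambeau. LEEP: A new measure to evaluate transferability of learned representations. *ICML*, 2020.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.

L. Rimanic, C. Renggli, B. Li, and C. Zhang. On convergence of nearest neighbor classifiers over feature transformations. *NeurIPS*, 2020.

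R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 1964.

B. Sorscher, S. Ganguli, and H. Sompolinsky. Neural representational geometry underlies few-shot concept learning. *PNAS*, 2022.

M. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.

## A Appendix

### A.1 Proof of Theorem 1

We match moments, as Raskhodnikova et al. (2009) do for support size.

**Construction.** Fix a small rational $\delta>0$. For $\ell=0,\dots,r-1$, let $\alpha_\ell$ be proportional to $\binom{r-1}\ell/(\delta+\ell)$, with $\sum_\ell\alpha_\ell=1$. Since $\alpha_0\to1$ as $\delta\to0$, we may assume $\alpha_0\ge1-2\epsilon$. Choose $Q$ so that each $Q\alpha_\ell/(\delta+\ell)$ is a positive integer. Create that many indices $u$ at level $\ell$, each of mass $p_u=(\delta+\ell)/Q$. Give $u$ type $\tau(u)=1$ if its level is even and type 2 otherwise.

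The sum of $p_u^j$ over level $\ell$ is proportional to $\binom{r-1}\ell(\delta+\ell)^{j-2}$. A finite difference of order $r-1$ annihilates polynomials of degree at most $r-2$. Hence
$$\sum_{\tau(u)=1}p_u^j=\sum_{\tau(u)=2}p_u^j\qquad(2\le j\le r). \tag{12}$$

A task is given by a uniform permutation $\rho$ of the indices and independent uniform signs $\xi_u$. To generate an example, draw $u\sim p$ and independent uniform signs $\beta_1,\beta_2$. The input is $(\rho(u),\beta_1,\beta_2)$ and the label is $\xi_u\beta_{\tau(u)}$. The representation $\phi_i$ maps this input to the basis vector indexed by $(\rho(u),\beta_i)$. The second task distribution exchanges the two types.

**Property 1.** Given $\phi_i$, the label is determined on indices of type $i$ and uniform on the others. The least loss is therefore half the mass of the other type. Type 1 has mass at least $1-2\epsilon$.

**Property 3.** Since $\rho$ is uniform, it suffices to consider the signs, the labels, and the partition of the examples into blocks sharing an index. An outcome with blocks $B_1,\dots,B_g$ has probability
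$$\sum_{u_1,\dots,u_g\text{ distinct}}\ \prod_{i=1}^gp_{u_i}^{|B_i|}\,P_i(\tau(u_i)).$$
Here $P_i(\tau)$ is the probability of the signs and labels in block $i$ for an index of type $\tau$, averaged over its sign $\xi$. If $|B_i|=1$, then $P_i=1/8$ for both types.

By inclusion–exclusion, this probability is a polynomial in sums of the form $\sum_up_u^j\prod_{i\in I}P_i(\tau(u))$, where $j=\sum_{i\in I}|B_i|\le r$. If $j=1$, the product does not depend on the type. If $j\ge2$, the sum is unchanged by exchanging types, by (12).

**Property 2.** Under either representation, changing the task only permutes basis vectors. So the law of labels and distances is the same for every task, and equals its average over tasks. Exchanging $\beta_1$ and $\beta_2$ shows that $\phi_2$ under the first task distribution gives the same law as $\phi_1$ under the second. Property 3 completes the proof. □

### A.2 Proof of Theorem 4

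**(a)** We work at bandwidth 1 with features of constant norm. Dividing the features and the bandwidth by that norm then gives unit vectors.

Identify $\mathbb R^2$ with $\mathbb C$, and fix an integer $p\ge1$. Let $Y$ be a uniform sign. Given $Y$, let $X=(r\omega_1,\dots,r\omega_d)$, where the $\omega_i$ are independent and uniform on $\{\omega:\omega^p=Y\}$. Isometries preserving $\mu$ act transitively on its support, so $a$ is constant there. Therefore
$$q_a=\frac{\kappa_+^d}{\kappa_+^d+\kappa_-^d},\qquad\kappa_\pm=\frac1p\sum_{\omega^p=\pm1}e^{r^2\operatorname{Re}\omega}.$$
The averages of $(\operatorname{Re}\omega)^j$ over the two sets agree for $j<p$ and differ by $4\cdot2^{-p}$ for $j=p$. Put $\theta=r^{2p}/(2^pp!)$. As $r\to0$, we get $\kappa_+/\kappa_-=1+(4+o(1))\theta$. With $\lambda=\epsilon/2$ and $d=\lfloor\lambda/\theta\rfloor$,
$$q_a\to\frac1{1+e^{-4\lambda}}\le\frac12+\frac\epsilon2.$$

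Now add noise of level $c$, giving coordinates $u_i=r\omega_i+cg_i$. Rotation invariance gives $\mathbb Eg_i^j=0$ for $j\ge1$, so $\mathbb E[u_i^p\mid Y]=Yr^p$. Also $\mathbb E|u_i|^{2p}\to c^{2p}2^pp!$. By Chebyshev's inequality, the sign of $\sum_i\operatorname{Re}u_i^p$ has error at most
$$\frac{\mathbb E|u_1|^{2p}}{d\,r^{2p}}\ \to\ \frac{c^{2p}}\lambda.$$
Choose $p$ with $c^{2p}<\lambda\epsilon$, and then take $r$ small.

**(b)** Let $\mu$ be uniform on $J$ orthonormal vectors, half in each class. Again $a$ is constant on the support, so $q_c=\iint K\,d\mu\,d\mu\ge1/J$. Distinct points have $K=e^{-1/\sigma^2}$. A balanced pair therefore has distinct members with probability at most $Je^{-1/\sigma^2}$.

An equivariant learner's prediction has the same law at all unseen points. Each class has at least $J/2-m$ of them. Since $\|h-e_1\|^2+\|h-e_2\|^2\ge1$ for every vector $h$, the expected loss is at least $(J/2-m)/J$.

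**(c)** Draw a set $V$ of $J=\lceil e^{m/20}\rceil$ independent uniform unit vectors in $\mathbb R^m$. By the standard spherical cap bound, a given pair has inner product at least $1/2$ with probability at most $e^{-m/8}$. For large $m$, we can therefore fix $V$ so that all pairwise distances exceed 1 and are distinct, and any $m$ of the vectors are linearly independent.

The family consists of the uniform distribution on $V$ with each labeling $\xi:V\to\{1,2\}$. Let $h_\xi$ be the classifier whose first coordinate is $(1-\operatorname{dist}(x,\xi^{-1}(1)))_+$. It is $\sqrt2$-Lipschitz and has zero loss.

Consider the following learner for $\xi$. If exactly one orthogonal matrix $O$ maps all training features into $V$, it outputs $h_\xi\circ O$. Otherwise it predicts $(1/2,1/2)$. This learner is equivariant.

Suppose the $m\ge3$ training points are distinct. Because the distances in $V$ are distinct, any such $O$ preserves each pair of training points. It therefore fixes each point, and since they span $\mathbb R^m$, it is the identity. A repeated point occurs with probability at most $m^2/J$, so the expected loss is at most $m^2/J\le\gamma$ for large $m$.

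Now let $\xi$ be uniformly random. Unseen labels are independent fair coins, so any single algorithm with $n$ labels has average loss at least $\frac12(1-n/J)$. A balanced pair has equal members with probability $\sum_{v\in V}a(v)^2/J^2=1/(Jq_c)$. By (2), the average of $1-q_a$ is thus at least $\frac12(1-e^{1/\sigma^2}/J)$. Since $J\ge\gamma^{-2}$, both quantities are at least $(1-\gamma)/2$ under the stated conditions. □
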